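# Equivariant message-passing needs near-linear messages to test connectivity or to beat the basic linear program

Claude

*Autonomous unpublished manuscript*

## Abstract

Node identifiers make message-passing networks powerful, and structural message-passing (SMP) uses them without giving up permutation equivariance. Its messages, however, have one row for each of the $n$ nodes. We prove that this cost is almost unavoidable in the worst case. Our lower bounds hold for infinitely many $n$ and for every deterministic message-passing network with equivariant layers, whatever its depth, local memory and message format. On 3-regular graphs, testing connectivity, testing bipartiteness and approximating the diameter within a constant factor all require messages of $\Omega(n\log\log n/\log n)$ bits. SMP solves these tasks with $n$ bits, and non-equivariant layers solve them with $O(\log n)$. We then prove a dichotomy for constraint satisfaction over finite languages. Every gap problem is either solved by the basic linear program, and hence without identifiers, or requires messages of $n^{1-\varepsilon}$ bits for every $\varepsilon>0$, on instances whose degree is bounded by a constant depending on $\varepsilon$ and on the problem.

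## 1 Introduction

Message-passing neural networks (MPNNs) exploit the sparsity of a graph and do not depend on the order of its nodes. Without identifiers, they are no stronger than color refinement [2, 3], and cannot even decide whether a graph is connected. With identifiers they become universal [4], but their hidden states then depend on an arbitrary numbering.

Vignac, Loukas and Frossard [1] proposed a way to keep both power and symmetry. Their SMP network propagates one-hot identifiers through layers that commute with every renumbering. The resulting messages are matrices with $n$ rows, so a layer takes quadratic memory even on a sparse graph. They observe that the other powerful equivariant architectures known to them also need more memory than MPNNs.

It is natural to hope that a better encoding would remove this overhead. An identifier takes only $\log_2 n$ bits, and short lists of identifiers can be processed equivariantly. Such lists already detect triangles in graphs of bounded degree. For global tasks, one could try to send a few rows at a time and compensate with depth. When identifiers are ordered, this strategy solves every problem.

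We show that it fails under equivariance, for any encoding and at any depth:

- On 3-regular graphs, connectivity, bipartiteness and approximate diameter need messages of $\Omega(n\log\log n/\log n)$ bits. SMP is therefore optimal for these tasks up to a logarithmic factor (Theorem 1).
- For every finite constraint language, equivariant networks with messages of fewer than $n^{1-\varepsilon}$ bits solve only the gap problems that MPNNs without identifiers already solve. The hard instances have constant degree, depending on $\varepsilon$ and on the problem (Theorem 2 and Corollary 1).
- At a large enough constant degree, such networks cannot tell a bipartite graph from one whose maximum cut is close to half of the edges and whose independent sets are all small (Theorem 3).

The obstruction is that an equivariant node cannot choose among identifiers that look alike to it. It must forward all of them or none. We construct sparse graphs in which identifiers become interchangeable, in groups of almost linear size, before they have traveled far enough to be useful.

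**Notation.** Input graphs have node set $[n]$, and may carry node and edge features from a fixed finite set. The symmetric group is $\mathfrak S_n$. A *local isomorphism* is a feature-preserving map that sends the neighbors of each node bijectively to the neighbors of its image. A *$K$-cover* of a graph replaces each node by $K$ copies and each edge by a perfect matching. Copies inherit features and labels.

## 2 Related work

### 2.1 Permutation equivariant networks

SMP and the closely related subgraph networks store a feature for each pair of nodes. Their expressive power has been compared in detail with the Weisfeiler–Leman hierarchy [5]. Such comparisons concern specific layers, and do not say whether another encoding could be smaller. Bechler-Speicher et al. [6] show that identifiers bring nothing if every layer is *invariant* to them. Equivariance is a much weaker requirement, as SMP demonstrates.

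For networks without identifiers, lower bounds by graph covers go back to Angluin [8]. Butti and Dalmau [9] showed that anonymous distributed algorithms decide exactly the constraint satisfaction problems decided by the basic linear program. Barto and Butti [10] extended this connection to valued promise problems. These are the closest precedents for our dichotomy. We prove that the same boundary remains when nodes have unique identifiers and may exchange almost linearly many of them equivariantly.

### 2.2 Non-equivariant networks

Loukas [4] derived lower bounds on the product of depth and width from distributed computing. Vignac et al. invoke these bounds to justify the memory of SMP at constant depth. Such bounds disappear at large depth, since $O(\log n)$ bits and $O(n)$ rounds suffice to collect a connected graph of bounded degree [19]. Networks whose output alone must be invariant are studied in [6, 7].

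Göös, Hirvonen and Suomela [11] proved that identifiers do not help a broad class of constant-round approximation algorithms. Yoshida [12] showed that the basic linear program governs constant-query approximation of bounded-degree constraint problems. Both results restrict how much of the graph is examined, whereas our networks have unlimited depth.

Our proofs use several known ideas. Supports come from choiceless computation and symmetric circuits [13, 14]. Our graphs generalize butterfly networks and Praeger–Xu graphs [15]. Expanders were used to sparsify constraint problems by Kun [21].

## 3 Equivariant message-passing with identifiers

### 3.1 Model

States and messages belong to arbitrary sets on which $\mathfrak S_n$ acts. Examples include vectors with the trivial action, the local context matrices of SMP, higher-order tensors, and lists or sets of identifiers. All functions below are deterministic and equivariant. They may depend on $n$ and on the layer, and need not be continuous or computable.

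**Initialization.** The state $s_i$ of node $i$ is a function of $i$, its features, and the identifiers and edge features of its neighbors.

**Layers.** Node $i$ sends a message to each neighbor $j$, and states are then updated:
$$
x_{ij}=\mathrm{msg}(s_i,i,j),\qquad s_j'=\mathrm{upd}\big(s_j,\ j,\ \{(i,y_{ij},x_{ij})\}_{i\sim j},\ g\big).
$$
Here $y_{ij}$ is the edge feature and $g$ is the multiset of the $\mathfrak S_n$-orbits of all current states. Every layer thus has access to any global pooling of invariant node features.

**Pooling.** A graph-level output is a function of $g$. A node-level output may also depend on the orbit of the node's state. A network *distinguishes* two graphs if $g$ differs between them at some layer.

This model contains every SMP that meets the equivariance conditions of [1, Theorem 1], with the local context as the message.

**Bandwidth.** The *size* of the message $x_{ij}$ is
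$$
\log_2\big|\{\pi\cdot x_{ij}:\ \pi\in\mathfrak S_n \text{ fixes } i,\ j \text{ and } s_j\}\big|.
$$
The *bandwidth* of a network on a class of inputs is the largest size of a message. Every message counted above occurs on some renumbering of the input, with the receiver in the same state. A message encoded in $B$ bits therefore has size at most $B$, even if the code depends on the receiver's state. Invariant data, including real numbers, have size zero.

A set $S\subseteq[n]$ *supports* $x$ if every permutation that fixes $S$ pointwise also fixes $x$. The number of identifiers that $x$ *mentions* is the smallest size of a support. For example, a local context with $k$ nonzero rows mentions at most $k$ identifiers.

### 3.2 Analysis

All proofs are given in the appendix. We first record simple upper bounds for comparison.

**Proposition 1 (Upper bounds).**

1. On graphs of bounded degree, every graph invariant can be computed with $O(\log n)$-bit messages if the layers need not be equivariant, and with $O(n\log n)$-bit messages if they must be.
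2. On all graphs, SMP computes connectivity, bipartiteness, eccentricities and diameter with $n$-bit messages.

For $N\le n/3$, we call two $n$-node graphs **$N$-hard** if every equivariant network that distinguishes them has a layer with the following property. In each graph, at least $N$ nodes send a message that mentions at least $N$ identifiers and has size at least
$$
N\log_2\frac{2n}{3N}\ \ge\ N .
$$

**Topological properties.** Our first theorem includes several of the tasks on which SMP was evaluated.

**Theorem 1 (Topological tasks).** For every $\alpha\ge1$ there is $K_0$ such that the following holds. Let $q$ be a prime, $m\ge2$, $K\ge K_0$ a power of two, and $n=K(30m+10)q^m$. Each task below requires distinguishing a $q^m$-hard pair of $n$-node graphs of maximum degree $q+1$:

1. deciding connectivity;
2. deciding whether a connected graph is bipartite;
3. deciding whether a connected graph has a cycle of length $10m+5$;
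4. estimating the diameter, or the eccentricities, of a connected graph within a factor $\alpha$.

For $q=2$, the graphs are 3-regular.

With $q=2$ and $K$ fixed, the bandwidth is $\Omega(n\log\log n/\log n)$. Moreover, some layer of any SMP solving one of these tasks has $\Omega(n^2/\log^2n)$ nonzero rows in total. With $m$ and $K$ fixed, the bandwidth is $\Omega(n)$. For tasks 1, 2 and 4, SMP is thus optimal up to a constant factor on graphs of degree at most $n^\delta$, for every $\delta>0$.

**Combinatorial optimization.** A *language* is a finite set of functions $f:\Sigma^k\to[0,1]$, of possibly different arities $k\geq 1$, over a finite alphabet $\Sigma$. An instance $I$ is a list of constraints, each applying such a function to distinct variables. The network receives its factor graph, with functions as node features and argument positions as edge features. We write $\mathrm{val}(I)$ for the largest average value of the constraints under an assignment.

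The *basic linear program* chooses a distribution $\mu_u$ on $\Sigma$ for each variable $u$, and a distribution $\mu_c$ on $\Sigma^k$ for each constraint $c$. The $i$-th marginal of $\mu_c$ must equal the distribution of the $i$-th variable of $c$. The maximum of the average of $\mathbb E_{\mu_c}f_c$ is denoted $\mathrm{LP}(I)$. It is at least $\mathrm{val}(I)$.

**Theorem 2 (Every integrality gap is hard).** For every instance $I$ and every $\varepsilon>0$, there is $d$ such that, for infinitely many $n$, there are instances $G,H$ over the same language with
$$
\mathrm{val}(G)\ge\mathrm{LP}(I),\qquad \mathrm{val}(H)\le\mathrm{val}(I)+\varepsilon .
$$
Their factor graphs have $n$ nodes and maximum degree at most $d$, and are $N$-hard for some $N\ge n^{1-\varepsilon}$.

**Corollary 1 (Dichotomy).** Fix a language and thresholds $a\ge b$. Consider the task of distinguishing $\mathrm{val}\ge a$ from $\mathrm{val}<b$.

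- If every instance with $\mathrm{LP}\ge a$ has $\mathrm{val}\ge b$, then an MPNN without identifiers solves the task on all instances.
- Otherwise, for every $\varepsilon>0$ there is $d$ such that, for infinitely many $n$, equivariant networks need bandwidth at least $n^{1-\varepsilon}$ on instances of degree at most $d$.

Satisfiability is the case $a=b=1$. By Proposition 1, the limiting exponent $1$ is optimal. The same phenomenon occurs on connected graphs without features.

**Theorem 3 (Cuts and independent sets).** For every $\varepsilon>0$ there is $d$ such that, for infinitely many $n$, there is an $N$-hard pair of connected $d$-regular graphs $G,H$ on $n$ nodes with $N\ge n^{1-\varepsilon}$. The graph $G$ is bipartite. In $H$, every cut contains at most a fraction $\frac12+\varepsilon$ of the edges, and every independent set has at most $\varepsilon n$ nodes.

Below this bandwidth, and over all constant degrees, the sizes of a maximum cut and of a minimum vertex cover cannot be approximated with a ratio better than the trivial ratio $2$. The independence and chromatic numbers cannot be approximated within any constant factor.

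## 4 Construction

We start from a criterion that confines the identifiers known to a node to a fixed region around it.

**Lemma 1 (Confinement).** Let $G,H$ be graphs on $[n]$. Let $Z$ be a possibly infinite graph without isolated nodes, and $\Gamma$ a group of automorphisms of $Z$. Give each node $v$ of $Z$ a region $R(v)$ that contains $v$ and its neighbors, with $|R(v)|\le n/3$ and $R(\gamma v)=\gamma R(v)$ for $\gamma\in\Gamma$. Let $\Phi$ be a set of local isomorphisms, each from $Z$ to $G$ or to $H$, closed under precomposition with $\Gamma$. Assume that:

- **(a)** for every edge $uv$ of $Z$, every $\varphi\in\Phi$ is injective on $R(u)\cup R(v)$;
- **(b)** for all adjacent $u,v$, every node of $R(u)\setminus R(v)$ has at least $N$ images under the elements of $\Gamma$ that fix $u$ and $v$;
- **(c)** the nodes of $G$ can be matched bijectively with those of $H$ so that each matched pair has the form $\varphi(v),\psi(v)$ with $\varphi,\psi\in\Phi$.

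If an equivariant network distinguishes $G$ and $H$, then there are a layer and adjacent $u,v$ such that, for every $\varphi\in\Phi$, the message from $\varphi(u)$ to $\varphi(v)$ mentions at least $N$ identifiers and has size at least $N\log_2(2n/3N)$.

Taking $Z$ to be a tree gives a polynomial bound on regular graphs of logarithmic girth. A near-linear bound obtained in this way would require graphs close to the Moore bound, and we know of no such family of fixed degree. We instead place large symmetric fibers above a much smaller graph of large girth.

**Fiber graphs.** Let $q$ be a prime, and let $F$ be a graph whose edges carry labels $z_e\in\mathbb F_q^m$. The graph $X(F)$ has nodes $V(F)\times\mathbb F_q^m$, and
$$
(b,x)\sim(b',x')\iff e=bb'\in E(F)\ \text{ and }\ x-x'\in\mathbb F_q\,z_e .
$$
The labels only serve to build $X(F)$, and are not given to the network. We call $F$ *$h$-spanning* if the labels along every non-backtracking walk of $h$ edges span $\mathbb F_q^m$.

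**Fiber instances.** Let $I$ be a factor graph with largest arity $k_{\max}$. Suppose that $F$ has nonzero labels and maps homomorphically to $I$. Suppose also that each node of $F$ has exactly three incident edges above each edge at its image. For odd $L$, we define an instance $Y(F)$ as follows.

- Its variables are the nodes of $X(F)$ above the variables of $I$.
- Its constraints are the tuples $(w,\omega_1,\dots,\omega_k,\tau)$. Here $w$ is a node of $X(F)$ above a constraint $c$ of arity $k$. Each $\omega_i$ is a walk of length $L$ from $w$ that uses only edges above the $i$-th edge of $c$. The tag $\tau$ ranges over $(3q)^{L(k_{\max}-k)}$ values.
- Such a constraint applies $f_c$ to the endpoints of the walks.

The tags ensure that every $w$ yields the same number of constraints.

**Lemma 2 (Covers are hard).** Let $F$ be finite and $h$-spanning, without isolated nodes, and of girth greater than $2h+6L$, where $L\ge1$. Let $F_1,F_2$ be $K$-covers of $F$ with $K\ge3$. Then $X(F_1),X(F_2)$ are $q^m$-hard. So are $Y(F_1),Y(F_2)$ when they are defined.

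The spanning property also controls expansion.

**Lemma 3 (Spectrum).** If $F$ is finite and $h$-spanning with nonzero labels, the Fourier transform on $\mathbb F_q^m$ decomposes the adjacency matrix of $X(F)$ as
$$
\bigoplus_{\xi\in\mathbb F_q^m}q\,A(F_\xi).
$$
Here $A$ denotes the adjacency matrix, $F_0=F$, and $F_\xi$ is a subforest of $F$ for $\xi\ne0$.

Finally, the base can be made negligible compared with the fibers.

**Lemma 4 (Labels).** Consider an infinite family of graphs $F$ of bounded degree and of girth $\Omega(\log|V(F)|)$. For all $L$ and $\varepsilon>0$ there is a prime $q$ with the following property. For every large enough $F$ in the family, there is $m$ such that $F$ has a $2m$-spanning labeling by nonzero vectors of $\mathbb F_q^m$, has girth greater than $4m+6L$, and satisfies $|V(F)|\le q^{\varepsilon m}$.

**Complexity.** Table 1 summarizes the resulting bounds.

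| Task | Degree | Equivariant lower bound | Equivariant upper bound |
|---|---|---|---|
| Connectivity, bipartiteness, diameter | $3$ | $\Omega(n\log\log n/\log n)$ | $n$ |
| Same tasks | $n^\delta$ | $\Omega(n)$ | $n$ |
| Gap problem solved by the linear program | any | $0$ | $0$ |
| Any other gap problem | $d(\varepsilon)$ | $n^{1-\varepsilon}$ | $O(n\log n)$ |

*Table 1: Bandwidth at unrestricted depth. Lower bounds hold for infinitely many $n$.*

## 5 Conclusion

For connectivity and related tasks, the large messages of SMP are forced by equivariance. For constraint satisfaction, equivariant identifiers bring no worst-case gain over color refinement at bandwidth $n^{1-\varepsilon}$. An architecture that avoids these bounds must leave our model, for instance through port numbers, private randomness or a global node that receives identifiers, or it must restrict its inputs.

Two gaps remain. We do not know whether connectivity on 3-regular graphs needs $\Omega(n)$ bits, nor whether the degree in Theorem 2 can be made independent of the exponent.

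## A Proof of Proposition 1

Without equivariance, the nodes go through all pairs of identifiers in order. For each pair, they spend $n$ layers flooding whether it is an edge, together with the relevant features. With equivariance, each node instead sends the whole set of edges and features that it knows, which takes $O(n\log n)$ bits at bounded degree. In both cases every node learns its component. Pooling the isomorphism types of these components determines the graph.

For the second claim, start from the one-hot vectors $U_i\in\{0,1\}^n$. After $l$ updates $U_i\leftarrow U_i\vee\bigvee_{j\sim i}U_j$, the vector $U_i$ indicates the ball of radius $l$ around $i$. This gives connectivity, eccentricities and diameter. After $l$ updates $U_i\leftarrow\bigvee_{j\sim i}U_j$, the entry $U_i[i]$ indicates a closed walk of length $l$. The graph is bipartite exactly when there is no such walk for odd $l\le n$. ∎

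## B Proof of Lemma 1

### B.1 Least supports

Suppose that $S$ and $S'$ support $x$, and both have fewer than $n/2$ elements. Pick $t\notin S\cup S'$. Every transposition $(a\ t)$ with $a\notin S\cap S'$ fixes $S$ or $S'$ pointwise, so it fixes $x$. These transpositions generate all permutations of the complement of $S\cap S'$. Hence $S\cap S'$ supports $x$.

If $x$ has a support of size less than $n/2$, it therefore has a least such support, denoted $\operatorname{supp}x$. Uniqueness gives $\operatorname{supp}(\pi\cdot x)=\pi(\operatorname{supp}x)$.

### B.2 The induction

Write $s(\varphi,v)$ for the current state of $\varphi(v)$ in the target graph of $\varphi$. Consider the following property of a layer:

> **(P)** For all $v\in Z$, $\varphi,\psi\in\Phi$ and $\pi\in\mathfrak S_n$, if $\pi\varphi=\psi$ on $R(v)$, then $\pi\cdot s(\varphi,v)=s(\psi,v)$.

By (a), such a $\pi$ always exists. Together with (c), property (P) therefore implies that $g$ is the same in $G$ and $H$. Taking $\psi=\varphi$, it also implies that $\varphi(R(v))$ supports $s(\varphi,v)$.

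Property (P) holds initially, because $R(v)$ contains $v$ and its neighbors. We assume that it holds at some layer. We show that either it holds at the next layer, or the conclusion of the lemma holds at the present one. This proves the lemma, since (P) cannot hold at all layers of a network that distinguishes $G$ and $H$.

Fix adjacent $u,v$, and let $x(\varphi)$ be the message from $\varphi(u)$ to $\varphi(v)$. By (P) and equivariance,
$$
\pi\varphi=\psi\text{ on }R(u)\quad\Longrightarrow\quad \pi\cdot x(\varphi)=x(\psi).\tag{1}
$$
In particular, $\varphi(R(u))$ supports $x(\varphi)$. It has at most $n/3$ elements, so $\operatorname{supp}x(\varphi)$ exists and is contained in it. By (1), there is a set $S_{uv}\subseteq R(u)$, independent of $\varphi$, such that
$$
\operatorname{supp}x(\varphi)=\varphi(S_{uv}).
$$
Let $\gamma\in\Gamma$ fix $u$ and $v$. Then $\gamma$ preserves $R(u)$ and $R(v)$, and $x(\varphi\gamma)=x(\varphi)$. Since $\varphi$ is injective on $R(u)$, we get $\gamma S_{uv}=S_{uv}$.

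**Case 1: $S_{uv}\not\subseteq R(v)$ for some adjacent $u,v$.** By (b), the number $k=|S_{uv}\setminus R(v)|$ satisfies $N\le k\le n/3$. Hence every $x(\varphi)$ mentions at least $N$ identifiers.

Let $W=[n]\setminus\varphi(R(v))$, so that $|W|\ge2n/3$. The permutations of $W$ fix the sender, the receiver and the receiver's state. By (a), $\operatorname{supp}x(\varphi)$ meets $W$ in exactly $k$ points, which these permutations can send to any $k$-subset of $W$. Messages with different least supports are different. As $N\le k\le|W|/2$, the number of images of $x(\varphi)$ is at least
$$
\binom{|W|}{k}\ge\binom{|W|}{N}\ge\Big(\frac{2n}{3N}\Big)^N .
$$
This is the conclusion of the lemma.

**Case 2: $S_{uv}\subseteq R(v)$ for all adjacent $u,v$.** Suppose that $\pi\varphi=\psi$ on $R(v)$, and let $u$ be a neighbor of $v$. Choose $\pi'$ with $\pi'\varphi=\psi$ on $R(u)$. The permutations $\pi$ and $\pi'$ agree on $\varphi(S_{uv})$, so (1) gives
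$$
\pi\cdot x(\varphi)=\pi'\cdot x(\varphi)=x(\psi).
$$
Since $\varphi$ and $\psi$ are local isomorphisms, $\pi$ maps all arguments of the update at $\varphi(v)$ to those of the update at $\psi(v)$. Equivariance of the update gives (P) at the next layer. ∎

## C Proofs of Lemmas 2, 3 and 4

### C.1 Proof of Lemma 2

Let $Q$ stand for either construction, $X$ or $Y$. The *anchor* of a node of $Q(F)$ is the node itself, except for a constraint $(w,\omega_1,\dots,\omega_k,\tau)$, whose anchor is $w$. Its *position* is the node of $F$ below its anchor. Adjacent nodes have positions at distance at most $L$. The walks in a constraint stay above nodes within distance $L$ of its position.

Let $T$ be the forest formed by the universal covers of the components of $F$, with the inherited labels, and set $Z=Q(T)$. Let $R(v)$ consist of the nodes whose position is within distance $h+2L$ of the position of $v$.

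Call $\sigma:V(T)\to\mathbb F_q^m$ a *section* if $\sigma(b)-\sigma(b')\in\mathbb F_qz_e$ for every edge $e=bb'$. The translation $(b,x)\mapsto(b,x+\sigma(b))$ is an automorphism of $X(T)$. It induces an automorphism of $Z$ that preserves positions. Let $\Gamma$ be the group of these automorphisms.

For $i=1,2$, every lift $T\to F_i$ of the projection $T\to F$ induces a local isomorphism $X(T)\to X(F_i)$. Walks lift uniquely from either endpoint, so it also induces a local isomorphism $Z\to Q(F_i)$. Let $\Phi$ consist of all these maps, precomposed with elements of $\Gamma$. We check the hypotheses of Lemma 1.

**(a)** Positions in $R(u)\cup R(v)$ are at pairwise distance at most $2h+6L$, which is less than the girth of $F$. Distinct positions thus have distinct images in $F$, and hence in $F_i$. This gives injectivity. It also shows that $R(v)$ injects into $Q(F)$, so $|R(v)|\le n/K\le n/3$.

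**(b)** Let $b_0$ be the position of $v$, and let $b$ be the position of a node of $R(u)\setminus R(v)$. The path from $b_0$ to $b$ has more than $h+2L$ edges. Let $E'$ be its last $h$ edges. Any $a\in\mathbb F_q^m$ can be written as $\sum_{e\in E'}\lambda_ez_e$. Define
$$
\sigma(b')=\sum_{e\in E'\text{ on the path from }b_0\text{ to }b'}\lambda_ez_e ,
$$
with $\sigma=0$ on the other components of $T$. This is a section. It vanishes within distance $2L$ of $b_0$, so its translation fixes $u$ and $v$. It shifts the fiber above $b$ by $a$. Every node with position $b$ therefore has at least $q^m$ images.

**(c)** Both $Q(F_1)$ and $Q(F_2)$ have $K$ nodes above each node of $Q(F)$. Match them arbitrarily, and choose $v\in Z$ above the same node. A lift $T\to F_i$ can send the position of $v$ to any of the $K$ corresponding nodes of $F_i$. All the matched nodes are thus images of $v$ under $\Phi$.

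Lemma 1 now applies with $N=q^m$. Constant sections show that the sender $\varphi(u)$ takes at least $q^m$ values in each graph. ∎

### C.2 Proof of Lemma 3

Let $\chi_\xi(x)=\exp(2\pi\mathrm i\langle\xi,x\rangle/q)$. The sum of $\chi_\xi$ over the line $x+\mathbb F_qz_e$ is $q\chi_\xi(x)$ if $\langle\xi,z_e\rangle=0$, and zero otherwise. This gives the decomposition, where $F_\xi$ keeps the edges with $\langle\xi,z_e\rangle=0$.

For $\xi\ne0$, a cycle in $F_\xi$ would give arbitrarily long non-backtracking walks with all labels in a hyperplane. This contradicts the spanning property. ∎

We will combine this lemma with the standard fact that a forest of maximum degree at most $D$, where $D\ge2$, has adjacency norm at most $2\sqrt{D-1}$.

### C.3 Proof of Lemma 4

Let $\Delta$ bound the degrees, and let the girth be at least $c\ln|V(F)|$. Set $m=\lfloor(c/5)\ln|V(F)|\rfloor$ and $C=e^{10/c}$. For large $F$, the girth is at least $5m>4m+6L$, and $|V(F)|\le C^m$. Fix a prime $q>\max(C\Delta^2,C^{1/\varepsilon})$. Then $|V(F)|\le q^{\varepsilon m}$.

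Choose the labels independently and uniformly among nonzero vectors. A non-backtracking walk of length $2m$ has distinct edges. Its labels all lie in a given hyperplane with probability at most $q^{-2m}$. There are fewer than $q^m$ hyperplanes and at most $C^m\Delta^{2m}$ such walks. The labeling therefore fails with probability at most $(C\Delta^2/q)^m<1$. ∎

In our applications $n=O(|V(F)|\,q^m)$. With $N=q^m$, this gives $n=O(N^{1+\varepsilon})$, and so $N\ge n^{1-\varepsilon}$ for large $n$.

## D Proof of Theorem 1

Let $P$ be the Petersen graph, which is 3-regular, 3-edge-connected and of girth 5. Form $F$ by replacing each edge with a path of $2m+1$ edges labeled
$$
0,\ \mathbf e_1,\ 0,\ \mathbf e_2,\ \dots,\ \mathbf e_m,\ 0,
$$
where the $\mathbf e_j$ are the standard basis vectors of $\mathbb F_q^m$.

The graph $F$ has $30m+10$ nodes. Every non-backtracking walk of $h=4m+1$ edges traverses one of the paths entirely, so $F$ is $h$-spanning. Its girth is $10m+5$, which exceeds $2h+6$ for $m\ge2$.

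Every $K$-cover $P'$ of $P$ gives, by subdivision, a $K$-cover $F'$ of $F$. The graph $X(F')$ has $n$ nodes, of degrees $3$ and $q+1$. For $K\ge4$, Lemma 2 with $L=1$ shows that any two such graphs are $q^m$-hard.

The graph $X(F')$ maps homomorphically to $F'$ and contains a copy of $F'$ at $x=0$. As $2m+1$ is odd, it is bipartite exactly when $P'$ is. Two nodes in the same fiber are at distance at most $2h$: follow a non-backtracking walk of $h$ edges, adding suitable multiples of the labels, and return without changing $x$. Distances in $X(F')$ and $F'$ therefore differ by at most $2h$. In particular, $X(F')$ is connected exactly when $P'$ is.

Fix a 5-cycle of $P$ and two edges $e,e'$ outside it. Index the copies of each node by $\mathbb Z_K$, and use identity matchings unless stated otherwise. Consider four covers.

- $P_1$ consists of $K$ disjoint copies of $P$.
- $P_2$ uses the matching $t\mapsto t+1$ above $e$. It is connected and contains a 5-cycle, so its fiber graph has a cycle of length $10m+5$. All eccentricities in this fiber graph are at least $(K/2-1)(2m+1)$.
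- $P_3$ is the bipartite double cover of the analogue of $P_2$ with $K/2$ copies. It is connected and bipartite.
- $P_4$ uses $t\mapsto t+1$ above $e$, and the cyclic rotation of the binary digits of $t$ above $e'$. Any $t$ can be reduced to $0$ in $2\log_2K$ moves, by repeatedly clearing the last digit and rotating. Since $P-e-e'$ is connected, the fiber graph has diameter $O(m\log K)$.

Task 1 must distinguish the fiber graphs of $P_1$ and $P_2$. Tasks 2 and 3 must distinguish those of $P_2$ and $P_3$. Task 4 must distinguish those of $P_2$ and $P_4$ once $K/\log K$ is large compared with $\alpha^2$. ∎

## E Proofs of Theorem 2 and Corollary 1

We use the following result.

**Theorem (Bourgain and Gamburd [17]).** Let $S\subset SL_2(\mathbb Z)$ be finite and generate a group that is not virtually solvable. There is $\kappa>0$ such that, for every large prime $p$ and every function $f$ of mean zero on $SL_2(\mathbb F_p)$, some $s\in S$ satisfies $\|f(\cdot\,s)-f\|_2\ge\kappa\|f\|_2$.

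### E.1 The base graph

Delete the unused variables of $I$. The group $SL_2(\mathbb Z)$ contains free groups of every finite rank. Give each edge $e=cu$ of $I$ three matrices $s_{e,1},s_{e,2},s_{e,3}$, so that all these matrices together form a free basis of a subgroup. Let $F$ have nodes $V(I)\times SL_2(\mathbb F_p)$, and join $(c,g)$ to $(u,gs_{e,t})$ for $t=1,2,3$.

We bound the girth as in [16]. A cycle of length $r$ gives a nontrivial reduced word of length $r$ that equals the identity modulo $p$. The corresponding integer matrix is not the identity, so one of its entries has absolute value at least $p-1$. Entries grow at most exponentially with $r$. Hence the girth is $\Omega(\log p)=\Omega(\log|V(F)|)$.

Fix $e$, write $s_t=s_{e,t}$, and let $Mf(g)=\frac13\sum_tf(gs_t)$. Then
$$
\|Mf\|_2^2=\|f\|_2^2-\frac19\sum_{t<t'}\|f(\cdot\,s_t)-f(\cdot\,s_{t'})\|_2^2 .
$$
The matrices $s_1^{-1}s_2$ and $s_1^{-1}s_3$ generate a free group of rank two. By the cited theorem, the norm of $M$ on functions of mean zero is bounded away from $1$ for large $p$. Let $\lambda<1$ bound these norms for all $e$, and take $\lambda\ge2\sqrt2/3$. This constant depends only on $I$ and the chosen matrices.

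Choose an odd $L$ with $k_{\max}|\Sigma|^{k_{\max}}\lambda^L\le\varepsilon$. Then choose $q$ and the labels by Lemma 4, and let $p$ tend to infinity.

### E.2 The instance of low value

For a node $u$ of $I$, let $W_u$ be the set of nodes of $X(F)$ above $u$, with the uniform probability measure. Above each edge $cu$ of $I$ lies a $3q$-regular bipartite graph between $W_c$ and $W_u$.

Apply Lemma 3 to the subgraph of $F$ above $cu$. The averaging operator from functions on $W_u$ to functions on $W_c$ splits into $M$ and blocks of norm at most $2\sqrt2/3$. It and its adjoint thus have norm at most $\lambda$ on functions of mean zero.

Fix an assignment of $Y(F)$, and let $\nu_u(a)$ be the fraction of $W_u$ that receives the value $a$. Consider a constraint $c$ on $u_1,\dots,u_k$. For $w\in W_c$, let $p_{i,a}(w)$ be the probability that a uniform walk $\omega_i$ from $w$ ends at a variable with value $a$. The norm bound gives
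$$
\|p_{i,a}-\nu_{u_i}(a)\|_2\le\lambda^L .
$$
The walks are independent given $w$. The average value of the constraints above $c$ is therefore
$$
\sum_{a\in\Sigma^k}f_c(a)\,\mathbb E_w\prod_ip_{i,a_i}(w)\ \le\ \sum_{a\in\Sigma^k}f_c(a)\prod_i\nu_{u_i}(a_i)+k|\Sigma|^k\lambda^L ,
$$
where we replaced the factors, all in $[0,1]$, one at a time.

The sum on the right is the expected value of $c$ when the variables of $I$ are drawn independently from the $\nu_u$. Every $c$ has equally many constraints above it. Averaging over $c$ yields $\mathrm{val}(Y(F))\le\mathrm{val}(I)+\varepsilon$.

### E.3 The instance of high value

The feasible set of the linear program is a rational polytope, so there is a rational optimum $\mu$. Let $K\ge3$ be a common denominator. Make $K$ copies of each variable $u$, and give the value $a$ to $K\mu_u(a)$ of them. Make $K$ copies of each constraint $c$, and give the tuple $a$ to $K\mu_c(a)$ of them. The marginal equations allow us to match the copies above each edge so that their values agree. This defines a $K$-cover $J$ of $I$ with an assignment of value $\mathrm{LP}(I)$.

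Let $F_1$ be the $K$-cover of $F$ that uses, above each edge, the matching of $J$ above the corresponding edge of $I$. Then $F_1$ maps to $J$, and we assign each variable of $Y(F_1)$ the value of its image. Each walk $\omega_i$ stays above a single edge of $J$, so each constraint has the same value as its image. All constraints of $J$ have equally many preimages. Thus $\mathrm{val}(Y(F_1))\ge\mathrm{LP}(I)$.

### E.4 Conclusion

Let $F_2$ be $K$ disjoint copies of $F$. Set $G=Y(F_1)$ and $H=Y(F_2)$, so that $\mathrm{val}(H)=\mathrm{val}(Y(F))$. Their degrees are at most $(3q)^{Lk_{\max}}$ times the maximum degree of $I$, and they have $O(|V(F)|q^m)$ nodes. By Lemmas 2 and 4, they are $N$-hard with $N\ge n^{1-\varepsilon}$ for large $p$. This proves Theorem 2. ∎

For the second part of Corollary 1, take $I$ with $\mathrm{LP}(I)\ge a$ and $\mathrm{val}(I)<b$. Apply Theorem 2 with a parameter smaller than both $\varepsilon$ and $b-\mathrm{val}(I)$.

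For the first part, it suffices to compute $\mathrm{LP}$ without identifiers and compare it with $a$. We recall the known argument [9, 10, 20]. Run color refinement until it stabilizes. The $i$-th variables of the constraints in one color class range uniformly over one class of variables. Averaging a feasible solution over color classes therefore preserves both feasibility and value. The optimum is then determined by the class sizes, the function of each constraint class and the classes of its arguments. An MPNN obtains these data by pooling the colors after $n+1$ rounds. ∎

## F Proof of Theorem 3

Let $D-1$ be a prime congruent to $1$ modulo $4$. By [18], there are infinitely many connected non-bipartite $D$-regular graphs $F$ of girth $\Omega(\log|V(F)|)$ whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}$. Choose $D$ so that $\eta=2/\sqrt D\le\min(\varepsilon,1)/2$, and label $F$ by Lemma 4 with $L=1$.

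The graph $X(F)$ is regular of degree $d=Dq$. By Lemma 3, its least eigenvalue is at least $-\eta d$. The standard eigenvalue bounds show that its cuts contain at most a fraction $(1+\eta)/2$ of the edges. They also show that its independent sets contain at most a fraction $\eta/(1+\eta)$ of the nodes. The same cut bound holds in $F$.

Pick an edge $e$ on a cycle of $F$. Then $F-e$ is connected. For large $F$ it is also non-bipartite, by the cut bound. Let $F^{(K)}$ be the $K$-cover with a cyclic shift above $e$ and identity matchings elsewhere. It is connected and non-bipartite.

Let $F_1$ be the bipartite double cover of $F^{(2)}$, and let $F_2=F^{(4)}$. Both are connected 4-covers of $F$. Set $G=X(F_1)$ and $H=X(F_2)$. They are connected by the spanning property, as in Appendix D, and $G$ is bipartite. By Lemmas 2 and 4, they are $N$-hard with $N\ge n^{1-\varepsilon}$ for large $F$.

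Finally, $H$ differs from four copies of $X(F)$ only above $e$. This affects a fraction $1/|E(F)|$ of the edges, whose endpoints form a fraction $2/|V(F)|$ of the nodes. The cuts and independent sets of $H$ therefore have relative sizes at most
$$
\frac{1+\eta}{2}+\frac1{|E(F)|}\qquad\text{and}\qquad \eta+\frac2{|V(F)|}.
$$
For large $F$, these are at most $\frac12+\varepsilon$ and $\varepsilon$. ∎
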